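# On the ergodicity and bias of confidence samplers for tall data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence samplers reduce the cost of the Metropolis-Hastings algorithm on tall datasets by taking each acceptance decision on a subsample, at the risk of being wrong with probability $\delta$. The main guarantee of Bardenet, Doucet and Holmes (2015) is that such a sampler inherits uniform ergodicity and converges to a distribution within $O(\delta)$ of the posterior. Results of this kind are usually proved in two stages: an ergodic theorem, then a perturbation argument. We first review these arguments. We then give a self-contained proof in which the second stage reduces to one remark. The limit of the chain is an explicit series that increases with the kernel, so two kernels with a large common part have limits with a large common part. This yields the full guarantee, with explicit constants and a smaller bound on the bias. Like the original result, it is restricted to uniformly ergodic chains.

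**Contents.** 1 Introduction. 2 Bayesian inference, MH, and confidence samplers. 3 Existing approaches. 4 A simpler proof. 5 Discussion. Appendices A and B.

## 1 Introduction

Each iteration of the Metropolis-Hastings (MH) algorithm reads all $n$ data points to settle a single binary question, which is prohibitive when $n$ is large. The confidence sampler of Bardenet et al. (2014) reads data only until a concentration inequality settles that question with probability $1-\delta$. Bardenet et al. (2015) made it much cheaper by adding proxies for the log-likelihood ratios. Since some decisions are wrong, one must show that the chain still converges and that its limit is close to the posterior. This is their Proposition 7.1, the main theoretical result on their sampler. For its proof they refer to Lemma 3.1 and Proposition 3.2 of their 2014 paper.

Section 2 fixes notation and recalls the sampler and its guarantee. Section 3 reviews the available proof techniques and what each requires. Section 4 proves the guarantee from the definition of the algorithm, using a union bound and a geometric series. No result from Markov chain theory is invoked. The proof occupies Sections 4.1 and 4.2, and does not depend on the two complements in Sections 4.3 and 4.4.

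## 2 Bayesian inference, MH, and confidence samplers

### 2.1 Notation

Measures and kernels on the parameter space $\Theta$ are nonnegative, and inequalities between them hold for every measurable set and every starting point. We identify a measure $\mu$ with the kernel $K(\theta,\cdot)=\mu$. A kernel has *mass* $c$ if $K(\theta,\Theta)=c$ for all $\theta$. Products of kernels preserve inequalities and multiply masses. We set $0^0=1$.

For probability measures, let $\|\lambda-\lambda'\|_{\mathrm{TV}}=\sup_E|\lambda(E)-\lambda'(E)|$. For any measure $\omega$,

$$
\lambda\ge\omega\ \text{ and }\ \lambda'\ge\omega\quad\Longrightarrow\quad\|\lambda-\lambda'\|_{\mathrm{TV}}\le 1-\omega(\Theta),\tag{1}
$$

because $\lambda(E)$ and $\lambda'(E)$ both lie between $\omega(E)$ and $\omega(E)+1-\omega(\Theta)$.

### 2.2 The Metropolis-Hastings algorithm

Given data $x_1,\dots,x_n$, write $\ell_i(\theta)=\log p(x_i|\theta)$. The posterior is $\pi(\theta)\propto p(\theta)\exp\sum_i\ell_i(\theta)$. From the state $\theta$, MH draws $\theta'\sim q(\cdot|\theta)$ and an independent $u$ uniform on $(0,1)$. Put

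$$
\Lambda=\frac1n\sum_{i=1}^n[\ell_i(\theta')-\ell_i(\theta)],\qquad
\psi=\frac1n\log\left[u\,\frac{p(\theta)q(\theta'|\theta)}{p(\theta')q(\theta|\theta')}\right].
$$

The chain moves to $\theta'$ if $\Lambda>\psi$ and stays at $\theta$ otherwise. Its kernel $P$ satisfies $\pi P=\pi$ by design.

### 2.3 The confidence sampler with proxies

Let $\wp_i$ be a proxy for $\ell_i(\theta')-\ell_i(\theta)$, with error $e_i=\ell_i(\theta')-\ell_i(\theta)-\wp_i$. The sampler of 2014 is the case $\wp_i=0$.

The sampler draws $\theta'$ and $u$ as MH does. Independently, it draws indices $I_1,I_2,\dots$ uniformly from $\{1,\dots,n\}$, with or without replacement. At its $l$-th look at the data, it uses $t_l$ indices to form

$$
\Lambda_l^*=\frac1n\sum_{i=1}^n\wp_i+\frac1{t_l}\sum_{h=1}^{t_l}e_{I_h}.
$$

It also computes a confidence radius $c_l\ge0$ from $\theta$, $\theta'$ and the subsample. As in Bardenet et al. (2015), the radii are an input of the algorithm. They are required to satisfy, for all $\theta,\theta'$,

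$$
\mathbb P\big(|\Lambda_l^*-\Lambda|>c_l\big)\le\delta_l,\qquad\sum_l\delta_l\le\delta<1.\tag{2}
$$

For example, if $|e_i|\le C$ for all $i$, the inequality of Hoeffding (1963) allows $c_l=C\sqrt{2\log(2/\delta_l)/t_l}$. Empirical Bernstein radii (Audibert et al., 2009) are another choice.

The sampler stops at the first look with $|\Lambda_l^*-\psi|\ge c_l$, and accepts if and only if $\Lambda_l^*>\psi$. We read the exit at subsample size $n$ in the original pseudocode as an exact last look, with $\Lambda_l^*=\Lambda$ and $c_l=0$. This is automatic without replacement, and means one full pass over the data otherwise. We write $\tilde P$ for the resulting kernel.

### 2.4 The guarantee

Assume that for some integer $m\ge1$, probability measure $\nu$ and $0\le\rho<1$,

$$
P^m\ge(1-\rho)\nu.\tag{3}
$$

Proposition 7.1 of Bardenet et al. (2015) asserts that there are constants $A,B<\infty$ and a probability measure $\tilde\pi$ such that, for all $\theta$ and $k>0$,

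$$
\|P^k(\theta,\cdot)-\pi\|_{\mathrm{TV}}\le A\rho^{\lfloor k/m\rfloor},\tag{4}
$$

$$
\|\tilde P^k(\theta,\cdot)-\tilde\pi\|_{\mathrm{TV}}\le B\,[1-(1-\delta)^m(1-\rho)]^{\lfloor k/m\rfloor},\tag{5}
$$

$$
\|\pi-\tilde\pi\|_{\mathrm{TV}}\le\frac{Am\delta}{1-\rho}.\tag{6}
$$

## 3 Existing approaches

Two observations are due to Bardenet et al. (2014): each decision is correct with probability at least $1-\delta$, and (3) passes to $\tilde P$ at the cost of a factor $(1-\delta)^m$. Doeblin's theorem then gives (4) and (5). The approaches below differ in how they compare the two limits.

### 3.1 Telescoping sums

One can write $\tilde P^k-P^k=\sum_{i<k}\tilde P^i(\tilde P-P)P^{k-1-i}$, bound each term using the distance between the kernels and the mixing of $P$, and let $k\to\infty$. See Mitrophanov (2005), and Alquier et al. (2016) and Rudolf and Schweizer (2018) for applications to approximate MH. The method applies to any small perturbation, but it takes the convergence of both chains as an input.

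### 3.2 Contraction

The shortest earlier route we know is that of Johndrow and Mattingly (2017, Proposition 3); see also Korattikara et al. (2014) and Rudolf et al. (2024, Theorem 19.2.1). After Doeblin's theorem has produced an invariant $\tilde\pi$, it needs two estimates: $P^m$ contracts total variation by a factor $\rho$, and $P^m$ and $\tilde P^m$ are within $m\delta$ of each other. Invariance and the triangle inequality then give $\|\pi-\tilde\pi\|_{\mathrm{TV}}\le\rho\|\pi-\tilde\pi\|_{\mathrm{TV}}+m\delta$, which one rearranges.

### 3.3 Coupling

Johndrow and Mattingly (2017, Theorem 5) obtain a sharper bound by coupling the two chains maximally and dominating their disagreement by a two-state chain. Applied to $P^m$ and $\tilde P^m$ with $\delta$ small enough, their result gives the constant in (8) below. We therefore claim a simpler derivation of that constant, and not the constant itself.

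### 3.4 Regeneration

Under a uniform minorization, the invariant distribution is a geometric mixture of powers of a residual kernel (Breyer and Roberts, 2001; Hobert and Robert, 2004, Corollary 1). The formula stems from the splitting of Athreya and Ney (1978) and Nummelin (1978), and underlies the perfect sampler of Murdoch and Green (1998). Regenerative formulas have also been used to control truncation errors, both by bounding them from below (Infanger and Glynn, 2022; Glynn and Zheng, 2025) and by comparing two of them (Wang et al., 2021).

This line of work is the closest to ours. We borrow its series, which we rederive. What we add is to evaluate the series at a sub-Markov kernel lying below both $P^m$ and $\tilde P^m$. This makes the arguments of Sections 3.1 to 3.3 unnecessary.

## 4 A simpler proof

### 4.1 The common part of the two kernels

We start with the union bound of Bardenet et al. (2014). Fix $\theta,\theta',u$ with $\psi\ne\Lambda$, which excludes at most one value of $u$. If the sampler stops at look $l$ and disagrees with MH, then $\psi$ lies between $\Lambda_l^*$ and $\Lambda$, so

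$$
|\Lambda_l^*-\Lambda|>|\Lambda_l^*-\psi|\ge c_l.
$$

By (2), the probability that this happens for some $l$ is at most $\delta$. Given $\theta,\theta',u$, the sampler thus makes the MH move with probability at least $1-\delta$. Integrating over $\theta'$ and $u$ gives

$$
\tilde P\ge(1-\delta)P.\tag{7}
$$

### 4.2 The common part of the two limits

**Proposition 4.1.** *Let $P$ and $\tilde P$ be Markov kernels satisfying (3) and (7), with $0\le\delta<1$, and let $\pi$ be a probability measure with $\pi P=\pi$. Put $s=(1-\delta)^m$. There is a probability measure $\tilde\pi$ such that (4), (5) and (6) hold with $A=B=1$, for all $\theta$ and $k\ge0$. More precisely,*

$$
\|\pi-\tilde\pi\|_{\mathrm{TV}}\le\frac{1-s}{1-s\rho}\le\frac{m\delta}{1-\rho}.\tag{8}
$$

*Proof.* Let $\mu=s(1-\rho)\nu$ and $r=1-s(1-\rho)<1$. By (3) and (7), both $P^m$ and $\tilde P^m$ dominate $sP^m$, which dominates $\mu$. For any kernel $K\ge\mu$, define

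$$
S(K)=\sum_{i\ge0}\mu(K-\mu)^i.
$$

Suppose that $K$ is Markov. Then $K-\mu$ has mass $r$, so the first $j$ terms of the series have total mass $1-r^j$, and $S(K)$ is a probability measure. For any probability measure $\lambda$ we have $\lambda K^{j+1}=\mu+\lambda K^j(K-\mu)$. By induction, $\lambda K^j$ dominates the sum of the first $j$ terms, and (1) gives

$$
\|\lambda K^j-S(K)\|_{\mathrm{TV}}\le r^j.\tag{9}
$$

Taking $K=\tilde P^m$, $j=\lfloor k/m\rfloor$ and $\lambda=\tilde P^{k-mj}(\theta,\cdot)$ proves (5), with $\tilde\pi=S(\tilde P^m)$. Taking $K=P^m$, $\lambda=\pi$ and $j\to\infty$ shows that $\pi=S(P^m)$. Hence (4) is the special case $\tilde P=P$, $\delta=0$ of (5).

Since $S$ is increasing, both $\pi$ and $\tilde\pi$ dominate $S(sP^m)$. The kernel $sP^m-\mu$ has mass $s\rho$, so this measure has mass $s(1-\rho)/(1-s\rho)$. By (1), this is the first inequality in (8). The second follows from $1-s\le m\delta$ and $s\le1$. $\square$

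This completes the proof of the guarantee. Letting $k\to\infty$ in $\tilde P^{k+1}=\tilde P^k\tilde P$ shows that $\tilde\pi$ is invariant for $\tilde P$, a fact the proof did not need. If total variation is normalized to have maximum 2, all distances double, and (4) to (6) hold with $A=B=2$.

The bound (8) has a simple reading. A block of $m$ iterations restarts both chains from $\nu$ with probability $s(1-\rho)$. It moves them by a common kernel with probability $s\rho$, and it is uncontrolled with probability $1-s$. Looking back in time, $(1-s)/(1-s\rho)$ is the probability of meeting an uncontrolled block before a restart.

### 4.3 On the constants

The guarantee asks for some constant $A$, and Proposition 4.1 shows that every $A\ge1$ will do. One may also ask whether a smaller constant in (4) carries over to (6), and whether (8) can be improved.

**Proposition 4.2.** *Under the assumptions of Proposition 4.1:*

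1. *If (4) holds with a constant $A$ for all $k\ge0$, then (6) holds with the same $A$.*
2. *This can fail, even for a confidence sampler, if (4) is required only for $k>0$.*
3. *For all $m,\rho,\delta$, some pair of kernels attains the first bound in (8).*

The proof is deferred to Appendix A. The second item shows that $A$ in the original statement cannot be read as an arbitrary constant valid for $k>0$. The first shows that it can be arbitrary once $k=0$ is included. By the third, a better bound on the bias would have to use more than (3) and (7).

### 4.4 Changing proxies during the run

Bardenet et al. (2015, Section 7.2.2) also recenter their proxies at regular intervals, so that $(\theta_k)$ is no longer a homogeneous Markov chain. The measure $S(sP^m)$ does not depend on the proxies, so any updating rule can be handled.

**Proposition 4.3.** *Assume (3). Let the proxies at each iteration depend arbitrarily on the past of the run, with (2) holding conditionally on that past. Put $b=(1-s)/(1-s\rho)$. Then the law $\lambda_k$ of $\theta_k$ satisfies*

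$$
\|\lambda_k-\pi\|_{\mathrm{TV}}\le b+(1-b)(s\rho)^{\lfloor k/m\rfloor}.
$$

The proof is deferred to Appendix B. The laws $\lambda_k$ need not converge, but their distance to the posterior obeys (8) up to a geometrically small term.

## 5 Discussion

We have obtained the limit of the confidence sampler, its rate of convergence and its bias from one series and the inequality (1). The contraction proof is already short once Doeblin's theorem is granted. Ours includes a proof of that theorem, namely (9), and then needs no contraction estimate, no distance between kernels and no invariance of $\tilde\pi$. It also reaches the sharper constant of the coupling proof, for every $\delta<1$.

The argument has two limitations. First, it relies on the one-sided inequality (7). Confidence samplers satisfy this inequality, but a general small perturbation does not, and the methods of Section 3 remain the right tools there. Second, it keeps assumption (3), which is strong on unbounded spaces. If the minorization holds only on a small set, the terms of the series no longer have explicit masses, and one would have to control the return times of the approximate chain.

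## Appendix A: proof of Proposition 4.2

If $\delta=0$, then $\tilde\pi=\pi$ and items 1 and 3 are trivial. Assume $\delta>0$.

*Item 1.* By (7), $\xi=\delta^{-1}\tilde\pi[\tilde P-(1-\delta)P]$ is a probability measure. Invariance of $\tilde\pi$ reads $\tilde\pi=\delta\xi+(1-\delta)\tilde\pi P$. Iterating $k$ times leaves a remainder of mass $(1-\delta)^k$, so

$$
\tilde\pi=\delta\sum_{k\ge0}(1-\delta)^k\,\xi P^k.\tag{10}
$$

This is the familiar PageRank expansion; see for instance Gaitonde and Mossel (2025). By convexity and (4),

$$
\|\tilde\pi-\pi\|_{\mathrm{TV}}\le\delta\sum_{k\ge0}A\rho^{\lfloor k/m\rfloor}=\frac{Am\delta}{1-\rho}.
$$

*Item 2.* Take $\Theta=\{0,1\}$ with uniform prior and uniform proposal, the model $\mathcal N(\theta,1)$, and the data $(3/2,3/2,-3/2)$. The differences $\ell_i(1)-\ell_i(0)$ are $1,1,-2$. Hence $\Lambda=0>\psi=\frac13\log u$, the posterior is uniform, and $P(\theta,\cdot)=\pi$. With $m=1$ and $\rho=0$, (4) holds with $A=0$ for all $k>0$.

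Use zero proxies, a first look with $t_1=1$ and $c_1=1$, and an exact second look. Then (2) holds with $\delta=1/3$. A proposal is rejected exactly when $\Lambda_1^*\le\psi-1$. For the move from 1 to 0 this is impossible, since $\Lambda_1^*\ge-1$. For the move from 0 to 1 it happens when $\Lambda_1^*=-2$ and $u\ge e^{-3}$. So $\tilde P(0,\{1\})<\tilde P(1,\{0\})$, whence $\tilde\pi\ne\pi$, and (6) fails with $A=0$.

*Item 3.* Take $\Theta=\{0,\dots,m\}$. Let $P$ fix 0, send $i$ to $i-1$ for $i\ge2$, and send 1 to $m$ with probability $\rho$ and to 0 otherwise. Then (3) holds with $\nu=\pi$ the point mass at 0, and $P^k(m,\Theta\setminus\{0\})=\rho^{\lfloor k/m\rfloor}$.

Let $\tilde P$ jump to $m$ with probability $\delta$ and follow $P$ otherwise. Then $\xi$ in (10) is the point mass at $m$, and

$$
\|\tilde\pi-\pi\|_{\mathrm{TV}}=\delta\sum_{k\ge0}(1-\delta)^k\rho^{\lfloor k/m\rfloor}=(1-s)\sum_{j\ge0}(s\rho)^j=\frac{1-s}{1-s\rho}.\qquad\square
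$$

## Appendix B: proof of Proposition 4.3

Applying Section 4.1 conditionally on the past and taking expectations gives $\lambda_{k+1}\ge(1-\delta)\lambda_kP$. Therefore

$$
\lambda_{k+m}\ge s\lambda_kP^m=\mu+\lambda_k(sP^m-\mu).
$$

By induction, $\lambda_k$ dominates the sum of the first $j=\lfloor k/m\rfloor$ terms of $S(sP^m)$. So does $\pi$, since $\pi\ge S(sP^m)$. This sum has mass $(1-b)[1-(s\rho)^j]$, and (1) gives the result. $\square$
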